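# A phase transition in the bias of forward coupling for the Gibbs sampler in Bayesian image restoration

Claude

*Autonomous unpublished manuscript*

## Summary

Two Gibbs samplers, started from the two constant images and driven by the same random numbers, eventually meet. Their common value at that moment is in general not a draw from the posterior distribution. We ask how large the error is, for a nearest-neighbour Ising prior with parameter $\beta$ on a periodic $d$-dimensional grid of $N$ pixels. The largest total variation bias over all real-valued data is shown to be $N^{-\lambda_*/2+o(1)}$. Here $\lambda_*$ is the infimum of the spectral gap over finite cubes and data, and it is positive exactly when $\beta$ is below the critical value $\beta_c$. In two dimensions, for every $\beta>\beta_c$, the largest bias stays bounded away from zero as $N\to\infty$. For $\beta<\beta_c$, data generated by random flips or normal noise give a bias of at most $N^{-1/2+o(1)}$ with probability tending to one.

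*Some key words:* Bayesian image restoration; Coupling from the past; Forward coupling; Gibbs sampler; Ising model; Metastability; Total variation distance.

## 1 Introduction

The Gibbs sampler for a binary image with an Ising prior preserves the pixelwise order of configurations. Once the chains started from the two constant images have met, the starting value has been forgotten. Gibbs (2000) used the time of this meeting to bound the convergence time. In § 4.2 of that paper the meeting time is simulated, with the warning that the state at which the chains meet is biased towards configurations in which meeting is easy. The warning goes back to Propp & Wilson (1996), whose coupling from the past algorithm removes the bias. It is usually illustrated by a chain with very few states; see Häggström (2002, Ch. 10).

In this paper we ask how large the bias is for a large image, and how the data affect it. The answer changes at the critical point of the prior. Throughout the range $\beta<\beta_c$ the bias vanishes at a polynomial rate whatever the data, and we identify the worst-case exponent. For $\beta\geq\beta_c$ that exponent is zero. In the plane, for $\beta>\beta_c$, there are data for which the bias does not vanish at all. The lower bounds use specially constructed data, which are possible under normal noise but far from typical.

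The model is described in § 2. In § 3 we express the bias through the running time of coupling from the past, and discuss related work. Arbitrary data are treated in § 4 and randomly generated data in § 5. Exact sampling and some open questions are discussed in § 6.

## 2 Image Restoration using Coupled Gibbs Samplers

The pixels form the torus $\mathbb Z_n^d$, and $N=n^d$. The posterior distribution of the image $x\in\{-1,+1\}^N$ is

$$
\pi(x)\propto\exp\Big(\beta\sum_{\langle v,w\rangle}x_vx_w+\sum_v h_vx_v\Big),\qquad \beta>0. \tag{1}
$$

The data $y$ enter through the field $h$. If each pixel is flipped with probability $\alpha$, then $h_v=\frac12y_v\log\{(1-\alpha)/\alpha\}$. If $N(0,\sigma^2)$ noise is added, then $h_v=y_v/\sigma^2$, so every real field can occur. We write $\beta_c$ for the critical value of the Ising model on $\mathbb Z^d$. It is infinite for $d=1$ and equals $\frac12\log(1+\sqrt2)$ for $d=2$.

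Each pixel is updated at the times of its own rate-one Poisson process. An update of $v$ uses a uniform variable $U$, and sets $x_v=+1$ if and only if $U\leq\pi(x_v=+1\mid x_{-v})$. The sequence of updates is that of the random scan sampler, so the use of continuous time does not affect the state at which chains meet.

Let $\Pi_v$ denote conditional expectation given $x_{-v}$. The generator, semigroup and Dirichlet form are

$$
\mathcal L=\sum_v(\Pi_v-I),\qquad P_t=e^{t\mathcal L},\qquad \mathcal E(f)=-\pi(f\mathcal Lf).
$$

All norms are those of $L^p(\pi)$.

The top and bottom chains $X^+$ and $X^-$ start from the constant images and use the same updates. Every other chain lies between them. Put

$$
T=\inf\{t:X_t^+=X_t^-\},\qquad q_v(t)=\mathrm{pr}\{X_t^+(v)\neq X_t^-(v)\}.
$$

A disagreement persists until its pixel is updated, so

$$
q_v(0)=1,\qquad q_v(t+r)\geq e^{-r}q_v(t). \tag{2}
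$$

## 3 Bounding the Bias of the Coupled State

### 3.1 Introduction

Let $\nu$ be the law of $X_T^+$. The bias and the worst-case bias are

$$
b(h)=\tfrac12\sum_x|\nu(x)-\pi(x)|,\qquad b_N=\sup_{h\in\mathbb R^N}b(h).
$$

The law $\nu$ is the absorption law of a finite chain whose rates are continuous on $[-\infty,\infty]^N$, and absorption is certain. Hence $b$ is continuous on this set. We may therefore use infinite fields, which represent perfectly observed pixels, when bounding $b_N$ from below.

### 3.2 Using coupling from the past to bound the bias

Extend the updates to negative times. Let $R_v$ be the infimum of those $t$ for which the top and bottom chains, started at time $-t$, agree at $v$ at time $0$. Then $\mathrm{pr}(R_v>t)=q_v(t)$. Coupling from the past has running time $T_*=\max_vR_v$. Its output $X$ is the value at time $0$ of the stationary chain $(X_t)$. Define

$$
u(x)=E(T_*\mid X=x).
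$$

**Theorem 1.** *For all $\beta$ and $h$, the density of $\nu$ with respect to $\pi$ is $1+\mathcal Lu$. Moreover*

$$
\frac{\|u-\pi(u)\|_1}{2E(T_*)}\leq b(h)=\tfrac12\|\mathcal Lu\|_1. \tag{3}
$$

*Proof.* The stationary chain equals $X^+$ at time $T$. By Dynkin's formula,

$$
\nu(f)-\pi(f)=\int_0^\infty E\{\mathcal Lf(X_t)I(T>t)\}\,dt.
$$

A shift of time by $t$ shows that $(X_t,I(T>t))$ has the same law as $(X,I(T_*>t))$. The integral therefore equals $\pi(u\mathcal Lf)$, which is $\pi(f\mathcal Lu)$ by reversibility. This gives the density and the equality in (3).

If $\pi(f)=0$, the coupling gives $\|P_tf\|_1\leq\mathrm{pr}(T_*>t)\|f\|_1$. The inequality in (3) now follows from $u-\pi(u)=-\int_0^\infty P_t\mathcal Lu\,dt$. □

The next result bounds the bias in terms of single-pixel disagreement probabilities.

**Theorem 2.** *Let $\beta<\beta_c$ and $\epsilon>0$. Uniformly in $h\in\mathbb R^N$, and in all $t$ such that $\sum_vq_v(t)\geq N^\epsilon$,*

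$$
b(h)\leq N^{o(1)}\Big\{\sum_vq_v(t)^2\Big\}^{1/2}. \tag{4}
$$

Theorems 2–5 are proved in the Appendix. Informally, the last disagreement leaves a local trace in the image. If it could be in any of $m$ places, this trace is visible only to order $m^{-1/2}$.

### 3.3 Other results on coupling

Collevecchio et al. (2018) study the distribution of the coupling time for the random-cluster and Ising models, and remark that the coupled state need not be stationary. Fill (1998) and Fill et al. (2000) give algorithms that avoid the dependence between the running time and the output of coupling from the past. We know of no published estimate of the forward coupling bias in a large system.

Several of our tools are borrowed. Theorem 1 combines the occupation measure identity of Pitman (1977) with the time shift of Propp & Wilson (1996). We condition on the output by Fill's device of imputing the random numbers. The whole range $\beta<\beta_c$ is reached through the correlation inequality of Ding, Song & Sun (2023) and the recursion of Mossel & Sly (2013). The decay of $q_v(t)$ is usually related to the spectral gap by a logarithmic Sobolev inequality, as in Lubetzky & Sly (2013). The constant in that inequality degenerates for unbounded fields, and Lemma 3 replaces it.

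For large $\beta$, Martinelli (1994) showed that the rescaled magnetisation of one square with free boundary converges to a two-state chain. We need a version for two interacting regions and two coupled chains, valid for all $\beta>\beta_c$. Its proof uses the contour estimates of Pfister & Velenik (1999), the approach of Gheissari & Sinclair (2023) to mixing within a phase, and a weak Poincaré inequality in the sense of Röckner & Wang (2001).

## 4 The Case of Arbitrary Data

### 4.1 The worst-case exponent

Let $\lambda_*=\lambda_*(\beta,d)$ be the infimum of the spectral gap of $-\mathcal L$, taken over all cubes in $\mathbb Z^d$ with free boundary and all real fields.

**Theorem 3.** *For every $d\geq1$ and $\beta>0$,*

$$
\lim_{N\to\infty}\frac{\log b_N}{\log N}=-\frac{\lambda_*}{2}. \tag{5}
$$

*If $\beta<\beta_c$ then $0<\lambda_*<1$, and if $\beta\geq\beta_c$ then $\lambda_*=0$.*

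The exponent has a simple explanation. The chains cannot meet much before time $\log N$, because every pixel must be updated. A patch with gap $\lambda$ is still uncoupled at that time with probability about $N^{-\lambda}$. About $N^\lambda$ such patches are therefore needed to capture the last disagreement, and this many dilute its trace by a factor $N^{-\lambda/2}$.

The usual one-step contraction argument gives $\lambda_*\geq1-2d\tanh\beta$. For $d=2$ and $\beta=0.05$, as in the restoration example of Gibbs (2000), the bias is thus at most $N^{-0.4+o(1)}$ for all data. This statement is asymptotic and gives no numerical guarantee for a $32\times32$ image.

### 4.2 Low temperature

**Theorem 4.** *If $d\geq2$ and $\beta>\frac12\log(1+\sqrt2)$, then $\liminf_{N\to\infty}b_N>0$.*

For planar images, forward coupling is therefore asymptotically exact, uniformly in the data, when $\beta<\beta_c$, and is not when $\beta>\beta_c$.

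The data used in the proof determine the image except in two large regions joined by one pixel. Each region behaves as a single slow binary variable, and forward coupling gives the wrong joint law for these two variables.

## 5 The Case with Randomly Generated Data

**Theorem 5.** *Let $\beta<\beta_c$. Suppose that the data are obtained from a true image by independent flips with fixed probability $\alpha\in(0,1)$, or by adding independent normal noise with fixed variance $\sigma^2>0$. For every $\epsilon>0$,*

$$
\mathrm{pr}\{b(h)>N^{-1/2+\epsilon}\}\to0,
$$

*uniformly in the true image.*

Taking $\alpha=\frac12$ gives the case of no data. Since $\lambda_*<1$, random data are polynomially better than the worst data. Noise produces each nearly slowest pattern at a positive fraction of all positions, which leaves many possible places for the last disagreement.

## 6 The Running Time of Exact Sampling

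By Theorem 1, forward coupling is exact if and only if the mean running time of coupling from the past is the same for every output. For $\beta<\beta_c$, Lemma 1 gives $E(T_*)=O(\log N)$. Hence (3) and (5) imply

$$
E\big|E(T_*\mid X)-E(T_*)\big|\leq N^{-\lambda_*/2+o(1)},
$$

uniformly in the data.

We have not determined whether $b_N\to0$ at $\beta=\beta_c$, or between $\beta_c$ and the planar critical value when $d\geq3$. We prove no lower bound to match Theorem 5, and no result for typical data when $\beta\geq\beta_c$.

## Appendix

*Proofs of theorems from §§ 3–5*

### A.1 Results used

We write $B(v,r)$ for the cube of radius $r$ about $v$. The positive constants $C$ and $c$ may change from line to line. Besides the FKG and Griffiths inequalities, we use the following facts.

**(F1)** At zero field on $\mathbb Z^d$, the free-boundary correlations $E(x_0x_v)$ decay exponentially for $\beta<\beta_c$ and are not summable for $\beta\geq\beta_c$ (Simon, 1980; Aizenman, Barsky & Fernández, 1987).

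**(F2)** For $\beta<\beta_c$, changing the boundary of $B(0,r)$ from minus to plus changes $E(x_0)$ by at most $Ce^{-cr}$, uniformly over fields with values in $[-\infty,\infty]$ (Ding et al., 2023, Theorem 1.1 and Corollary 1.6). This also covers subsets of the cube, since a pixel can be deleted by giving it field $+\infty$ and subtracting $\beta$ from the fields of its neighbours.

**(F3)** Discarding all updates in a fixed space-time region makes the top chain stochastically larger and the bottom chain stochastically smaller (Peres & Winkler, 2013).

**(F4)** On a subset $B$ of a planar rectangle with shorter side $r$, with any boundary condition and bounded fields, the inverse gap is at most $C|B|e^{Cr}$. This is the canonical path bound (Martinelli, 1994; Berger et al., 2005). The mixing time is at most $C|B|$ times the inverse gap.

**(F5)** Above the planar critical value there is $m_0>0$ with the following property. In a zero-field half-box with free boundary on its base and plus boundary elsewhere, the middle pixel of the base has mean at least $m_0$. This is the positivity of the spontaneous boundary magnetisation (McCoy & Wu, 1967).

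### A.2 Proof of Theorem 2

In §§ A.2 and A.3 we assume $\beta<\beta_c$, and all estimates are uniform in the field.

**Lemma 1.** *On every cube with free boundary, and on every sufficiently large torus, $q_v(t)\leq Ce^{-ct}$.*

*Proof.* We follow Mossel & Sly (2013). Let $q(t)=\max_vq_v(t)$. After time $t$, discard the updates outside $B(v,r)$. By (F3), this can only increase the probability of disagreement at $v$ at time $t+S$.

If the chains agree on $B(v,r+1)$ at time $t$, they continue to agree at $v$. Otherwise, compare them with the chains in $B(v,r)$ whose initial and boundary values are all plus or all minus. By (F2), these disagree at $v$ after time $S$ with probability at most $Ce^{-cr}+\delta_r(S)$, where $\delta_r(S)$ bounds the sum of their distances from equilibrium.

Each update ignores the neighbours with probability at least $1-\tanh(2d\beta)$. Hence $\delta_r(S)\to0$ as $S\to\infty$, uniformly in the field. We have shown that

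$$
q(t+S)\leq(2r+3)^d\{Ce^{-cr}+\delta_r(S)\}q(t).
$$

Choose $r$, and then $S$, so that the multiplier is at most $\frac12$. □

Call a quantity *negligible* if it is $O(N^{-k})$ for every $k$. Put

$$
\ell=\lceil(\log N)^2\rceil,\qquad t_1=(\log N)^{3/2}.
$$

A *path* is a time-ordered sequence of updates at successively adjacent pixels. Information travels only along paths. The probability that a time interval of length $t$ contains a path of $r$ updates ending at a given pixel is at most

$$
(2dt)^r/r!\leq(2edt/r)^r. \tag{A1}
$$

Let $\mathcal G$ be the event that $[-t_1,0]$ contains no path of $\ell$ updates. Its complement is negligible. This remains true given $X=x$, because each $\Pi_v$ preserves $\pi$, so that the times and places of the updates are independent of $X$.

**Lemma 2.** *There are variables $r_v(x)\in[0,t_1]$, built from random inputs that are independent across pixels, such that $r_v(x)$ depends only on $x$ and the inputs in $B(v,3\ell)$. For every $x$, the law of $\{r_v(x)\}_v$ is within negligible total variation distance of the law of $\{\min(R_v,t_1)\}_v$ given $X=x$.*

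*Proof.* Given $X=x$ and the times and places of the updates, the reversed trajectory is a Gibbs sampler started from $x$. Given this trajectory, the variables $U$ are independent, and each is uniform on the interval that produces the observed outcome. Thus the conditional law of all updates in $[-t_1,0]$ can be generated from the Poisson processes and two fresh uniform variables per update, as in Fill (1998).

On $\mathcal G$, the variable $\min(R_v,t_1)$ depends only on the updates in $B(v,\ell)$. Their imputed values depend only on the inputs in $B(v,2\ell)$. Define $r_v(x)$ by carrying out the construction with all updates outside $B(v,2\ell)$ discarded. □

**Lemma 3.** *Let $s=(\log N)^{1/(d+2)}$ and $Js=O(\log N)$. Let $\psi_0,\ldots,\psi_J$ take values in $[0,2]$. Suppose that, up to uniformly negligible errors, each depends on at most $m=(\log N)^{O(1)}$ pixels and $\psi_j\leq P_s\psi_{j+1}$. Then*

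$$
\max_x\psi_0(x)\leq N^{o(1)}\Big\{\max_{1\leq j\leq J}e^{-js}\pi(\psi_j)+e^{-Js}\Big\}.
$$

*Proof.* We show that any $\psi\geq0$ depending on a set $A$ of at most $m$ pixels satisfies

$$
P_s\psi(x)\leq N^{o(1)}\pi(\psi)+Cme^{-s}\max\psi. \tag{A2}
$$

The lemma then follows by iteration, since $(Cm)^J$ and $e^s$ are both $N^{o(1)}$.

Run the chain from $x$ together with a stationary chain. Put $r=\lceil20ds\rceil$. Let $E_v$ be the event that the top and bottom chains disagree at $v$ at time $s$ when the updates outside $B(v,r)$ are discarded. By monotonicity, our two chains can differ at $v$ only on $E_v$. Lemma 1 and (A1) give $\mathrm{pr}(E_v)\leq Ce^{-cs}$.

If the chains differ at more than $k=i(4r+1)^d$ pixels of $A$, then $i$ of the events $E_v$ occur in disjoint cubes. This has probability at most $(Cme^{-cs})^i$, which is below $e^{-s}$ for a suitable constant $i$. Also, the probability that the chain from $x$ ends with the sign opposite to $h_v$ at some $v\in A$ with $|h_v|>s$ is at most $m(e^{-s}+e^{4d\beta-2s})$.

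Outside these two events, the chain from $x$ is obtained on $A$ from the stationary chain by at most $k$ flips. Each flip divides the value of $\pi$ by at most $e^{2s+4d\beta}$. The corresponding part of its law on $A$ is therefore at most

$$
(m+1)^ke^{k(2s+4d\beta)}=\exp\{O(s^{d+1})\}=N^{o(1)}
$$

times the marginal of $\pi$. This proves (A2). □

*Proof of Theorem 2.* Lemma 1 implies $t=O(\log N)$. Write $\Sigma=\sum_vq_v(t)^2$. Then $\Sigma\geq N^{-1}$, and we may assume that $\Sigma\leq1$. Define

$$
Q_v=\max_x\mathrm{pr}\Big\{\max_{z\in B(v,3\ell)}r_z(x)>t\Big\}.
$$

To bound $Q_v$, take $J=\lfloor t/s\rfloor$, $A_j=B(v,(j+3)\ell)$ and

$$
\psi_j(x)=\mathrm{pr}\Big(\max_{z\in A_j}R_z>t-js\ \Big|\ X=x\Big).
$$

Lemma 2 gives the locality required in Lemma 3. On $\mathcal G$, a disagreement in $A_j$ at time $0$ requires one in $A_{j+1}$ at time $-s$. The latter event is independent of $X$ given $X_{-s}$. By reversibility, $\psi_j\leq P_s\psi_{j+1}$ up to a negligible error.

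By (2), $\pi(\psi_j)\leq e^{js}\sum_{z\in A_J}q_z(t)$ and $e^{-Js}\leq e^sq_v(t)$. Lemma 3 and the Cauchy–Schwarz inequality now give

$$
Q_v\leq N^{o(1)}\sum_{z\in A_J}q_z(t),\qquad \sum_vQ_v^2\leq N^{o(1)}\Sigma. \tag{A3}
$$

We next truncate $T_*$. Divide the pixels into at most $(4\ell+1)^d$ classes, within each of which the cubes $B(v,\ell)$ are disjoint. In some class the sum of the $q_v(t)$ is at least $N^\epsilon/(4\ell+1)^d$. On $\mathcal G$, the events $\{R_v>t\}$ in that class coincide with independent events of no smaller probability. Hence $\mathrm{pr}(T_*\leq t)$ is negligible. By Lemma 1, so is $E\{(T_*-t_1)_+^2\}$.

It follows that $\|u-\tilde u\|_2$ is negligible, where

$$
\tilde u(x)=t+\int_t^{t_1}\Big[1-E\prod_zI\{r_z(x)\leq r\}\Big]\,dr.
$$

The operator norm of $\mathcal L$ is at most $N$, so it suffices to bound $\|\mathcal L\tilde u\|_2$.

Let $x^v$ denote $x$ with pixel $v$ flipped. For fixed $r\geq t$, let $I_v(x)$ be the part of the product indexed by $z\in B(v,3\ell)$. It contains every factor that depends on $x_v$, and $E|I_v(x)-I_v(x^v)|\leq2Q_v$.

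If $v$ and $w$ are more than $12\ell$ apart, the second difference of the product in $x_v$ and $x_w$ has absolute value at most

$$
|I_v(x)-I_v(x^v)|\,|I_w(x)-I_w(x^w)|,
$$

and these two factors are independent. With $\Delta_v=I-\Pi_v$, we obtain

$$
|\Delta_v\tilde u|\leq2t_1Q_v,\qquad |\Delta_v\Delta_w\tilde u|\leq4t_1Q_vQ_w,
$$

the second for such distant pairs. For these pairs $\Delta_v$ and $\Delta_w$ are commuting orthogonal projections, so $\pi(\Delta_v\tilde u\,\Delta_w\tilde u)=\|\Delta_v\Delta_w\tilde u\|_2^2$. Expanding the square and separating near from distant pairs gives

$$
\|\mathcal L\tilde u\|_2^2\leq4t_1^2(24\ell+1)^d\sum_vQ_v^2+16t_1^2\Big(\sum_vQ_v^2\Big)^2.
$$

By (A3), this is at most $N^{o(1)}\Sigma$. Now apply (3). □

### A.3 The upper bound in Theorem 3, and proof of Theorem 5

Let $\gamma_w(t)$ be the stationary autocovariance of pixel $w$ at lag $t$. Suppose that two systems coincide on $B(w,r)$. Replace their stationary chains by top chains started at time $-cr$. Lemma 1 and (A1) then show that

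$$
|\gamma_w(t)-\gamma'_w(t)|\leq Ce^{-cr}\qquad(t\leq cr). \tag{A4}
$$

Every field $h$ on $\mathbb Z^d$ therefore has a limiting autocovariance $\gamma^h$ at the origin, obtained from growing cubes.

For $\mathcal H\subseteq\mathbb R$, let $\lambda(\mathcal H)$ be the largest $\lambda$ such that $\gamma^h(t)\leq e^{-\lambda t}$ for all $t$ and all fields with values in $\mathcal H$. Clearly $\lambda(\mathcal H)\geq\lambda_*$, and Lemma 1 gives $\lambda_*>0$. Since $\mathcal E(x_w)\leq\mathrm{var}(x_w)$, Jensen's inequality for the spectral measure gives $\gamma_w(t)\geq\mathrm{var}(x_w)e^{-t}$. Hence $\lambda(\mathcal H)\leq1$.

Consider a torus whose field takes values in $\mathcal H$, and let $t=O(\log N)$. Apply Lemma 3 with $J=\lfloor t/s\rfloor$ and

$$
\psi_j=|P_{t-js}f-\pi(f)|,\qquad f(x)=x_w.
$$

Locality follows from (A1). We have $q_w(t)\leq\max\psi_0$ and $\pi(\psi_j)\leq\gamma_w(2t-2js)^{1/2}$. Using (A4) with $r=\ell$, we conclude that

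$$
q_w(t)\leq N^{o(1)}e^{-\lambda(\mathcal H)t}. \tag{A5}
$$

For Theorem 3, choose $t$ with $\sum_vq_v(t)=N^\epsilon$. By (2), $t\geq(1-\epsilon)\log N$. Thus (A5) with $\mathcal H=\mathbb R$ gives

$$
\sum_vq_v(t)^2\leq N^{\epsilon-(1-\epsilon)\lambda_*+o(1)}.
$$

Apply Theorem 2 and let $\epsilon\downarrow0$. This proves the upper bound in (5) for $\beta<\beta_c$.

*Proof of Theorem 5.* Let $\mathcal H$ be the support of $h_v$, which does not depend on the true pixel, and put $\lambda=\lambda(\mathcal H)$. Fix a small $\delta>0$. There are $t_2$ and a field with values in $\mathcal H$ for which $\gamma^h(t_2)>e^{-(\lambda+\delta)t_2}$.

By (A4) and continuity, the same inequality holds for $\gamma_w(t_2)$ whenever the field in a cube of fixed size about $w$ lies in a certain nonempty, relatively open set of patterns. This event has probability bounded below, whatever the true image. By independence in disjoint cubes, with probability tending to one it occurs for at least $c_\delta N$ pixels.

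The spectral measure of $x_w$ has mass at most one, and the range of $P_tx_w$ has length $2q_w(t)$. For each such pixel and all $t\geq t_2$, it follows that

$$
q_w(t)\geq\gamma_w(t)\geq\gamma_w(t_2)^{t/t_2}\geq e^{-(\lambda+\delta)t}.
$$

Take $t=(1-\delta)(\lambda+\delta)^{-1}\log N$. Then $\sum_vq_v(t)\geq N^{\delta/2}$ for large $N$, while (A5) gives

$$
\sum_vq_v(t)^2\leq N^{1-2(1-\delta)\lambda/(\lambda+\delta)+o(1)}.
$$

Apply Theorem 2 and let $\delta\downarrow0$. □

### A.4 The lower bound in Theorem 3

From now on $\beta>0$ is arbitrary. We begin with a calculation for two binary variables, which is also used in § A.5.

Suppose that variable $i$ jumps to $\pm$ at the positive rate $a_i^\pm(\xi_j)$ when the other variable equals $\xi_j$. Assume that $a_i^+$ is nondecreasing, that $a_i^-$ is nonincreasing, and that the chain is reversible for a law $\bar\pi$ with marginals $\bar\pi_1$ and $\bar\pi_2$. Put $\kappa_i=a_i^++a_i^-$.

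Couple two ordered copies so that only one variable changes at a time, and write $?$ for a disagreement. Let $\theta$ be either the occupation measure before coupling, starting from $(?,?)$, or the quasistationary law. Let $\lambda$ be zero in the first case and the decay rate in the second. The *exit law* is the corresponding law of the state at coupling.

**Lemma 4.** *If the exit law equals $\bar\pi$, then*

$$
\frac{a_1^+(-)\,\kappa_2(+)\,\{\kappa_1(+)+\kappa_2(-)-\lambda\}}
{a_1^-(+)\,\kappa_2(-)\,\{\kappa_1(-)+\kappa_2(+)-\lambda\}}
=\frac{\bar\pi_1(+)}{\bar\pi_1(-)}. \tag{A6}
$$

*Proof.* Let $M>0$ be the $\theta$-mass of the states in which variable 2 disagrees. The balance equation at $(+,?)$ is

$$
\{\kappa_2(+)+a_1^-(-)-\lambda\}\theta(+,?)=a_1^+(-)\{M-\theta(+,?)\}.
$$

Together with its counterpart at $(-,?)$, this gives

$$
\theta(+,?)=\frac{Ma_1^+(-)}{\kappa_1(-)+\kappa_2(+)-\lambda},\qquad
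\theta(-,?)=\frac{Ma_1^-(+)}{\kappa_1(+)+\kappa_2(-)-\lambda}.
$$

By reversibility, the density of the exit law with respect to $\bar\pi$ is proportional to

$$
\frac{\theta(\xi_1,?)\kappa_2(\xi_1)}{\bar\pi_1(\xi_1)}
+\frac{\theta(?,\xi_2)\kappa_1(\xi_2)}{\bar\pi_2(\xi_2)}.
$$

If this is constant, its first term does not depend on $\xi_1$, which is (A6). □

For two adjacent pixels under the Gibbs sampler, $\kappa_i=1$. Write $p^\pm=a_1^+(\pm)$ and $p_i=\bar\pi_i(+)$. Then (A6) reads $p_1=p^-+p_1(p^+-p^-)$, whereas in fact $p_1=p^-+p_2(p^+-p^-)$. It therefore forces $p_1=p_2$, and hence $h_1=h_2$.

Now take a cube $B$ of side at least two, with a real field $h$. The coupled pair is irreducible on the unequal ordered pairs, because a disagreement can spread to all of $B$ and any pixels can then be made to agree at prescribed values. It has a unique quasistationary law, with an exit law $\mu_h$. Its decay rate is the spectral gap, since $\mathrm{pr}(T>t)$ lies between the largest total variation distance between two chains and $|B|$ times that distance.

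**Lemma 5.** *The fields for which $\mu_h\neq\pi$ are dense.*

*Proof.* The Perron eigenvalue is simple, so $\mu_h-\pi$ is real analytic in $h$. It suffices to show that it is not identically zero.

Choose two adjacent pixels and send all other fields to $+\infty$, leaving unequal effective fields on these two. Along a subsequence, the quasistationary laws converge to a probability vector $\theta$. This is a left eigenvector for the limiting pair chain, with decay rate $\lambda$, and $\lambda>0$ because coupling is certain. Also $\lambda<1$, because the sum of the two standardised spins has limiting Dirichlet form at most 2 and limiting variance greater than 2.

Consider the states in which a given other pixel is not plus in both chains. In the limiting chain this set cannot be entered, and it is left at rate at least one. Since $\lambda<1$, it has no $\theta$-mass. Thus $\theta$ is the two-pixel quasistationary law, whose exit law is biased by the preceding calculation. □

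*Completion of the proof of Theorem 3.* At zero field the function $f=\sum_{v\in B}x_v$ satisfies $\mathcal E(f)\leq|B|<\mathrm{var}(f)$, so $\lambda_*<1$. For $\beta\geq\beta_c$, (F1) and the Griffiths inequalities give $\mathrm{var}(f)/|B|\to\infty$. Then $\lambda_*=0$, and the upper bound in (5) is trivial.

For the lower bound, use Lemma 5 to fix a cube $B$ and a field with gap $\lambda<1$ arbitrarily close to $\lambda_*$, and with a biased exit law $\mu$. The generator on $B$ then has an eigenfunction $\phi$, with eigenvalue $-\kappa\leq-\lambda$, such that $\mu(\phi)>0$.

Place $m=\lceil N^\lambda\rceil$ copies of $B$ in the torus, with disjoint surrounding layers. Give every pixel outside the copies the field $+\infty$, and adjust the fields in the copies to cancel the effect of these neighbours. The copies, each with its layer, evolve independently.

Let $T_1$ be the coupling time of the first copy and its layer. States in which part of the layer has not been updated decay at rate at least $1>\lambda$. The Perron–Frobenius theorem therefore gives

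$$
E\{\phi(X_r);\,T_1\in dr\}=ce^{-\lambda r}\{\mu(\phi)+o(1)\}\,dr\qquad(r\to\infty),
$$

where $\phi$ is evaluated on the first copy. Hence, for all $t$ beyond some constant $t_2$,

$$
\rho(t):=E\{\phi(X_t)I(T_1\leq t)\}
=\int_0^te^{-\kappa(t-r)}E\{\phi(X_r);\,T_1\in dr\}\geq ce^{-\lambda t}.
$$

Let $G(t)$ be the probability that the rest of the torus has coupled by time $t$. Then $G(t_2)\leq e^{-cm}$, while for $t\geq\lambda^{-1}\log m$,

$$
G(t)\geq(1-Ce^{-\lambda t})^m(1-e^{-t})^N\geq c.
$$

Since $\pi(\phi)=0$, the time shift used in Theorem 1 gives

$$
-\mathrm{cov}\{T_*,\phi(X)\}=\int_0^\infty\rho(t)G(t)\,dt\geq c/m.
$$

Let $H$ be the sum of $\phi$ over all copies. We have shown that $|\pi[\{u-\pi(u)\}H]|\geq c$. By Hoeffding's inequality, $\pi(|H|>m^{1/2}\log N)$ is negligible, and $E(T_*^2)=O\{(\log N)^2\}$. It follows that $\|u-\pi(u)\|_1\geq c/(m^{1/2}\log N)$. By (3),

$$
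b_N\geq cN^{-\lambda/2}(\log N)^{-2}.
$$

Letting $\lambda\downarrow\lambda_*$ completes the proof. □

### A.5 Proof of Theorem 4

The construction is planar. Put $L=\lfloor n/3\rfloor$. A *block* consists of the first $k$ pixels, in row order from the bottom, of a strip of width $L$, where $\epsilon_0L^2\leq k\leq L^2$. The constant $\epsilon_0$ is chosen in Step 3. A block carries the zero-field model with free boundary.

Call a quantity *tiny* if it is $O(L^{-j})$ for every $j$. We pass to subsequences freely. This is permissible because it suffices to show that every subsequence has a further subsequence along which the bias is bounded below.

The *joined system* consists of two blocks $S_1$ and $S_2$, with their bottom rows facing, and one pixel between them. That pixel has zero field and is adjacent to $o_1\in S_1$ and $o_2\in S_2$, a quarter of the way along the rows. There is a field $g\in\{0,1\}$ at the pixel $z$ three quarters of the way along the bottom row of $S_2$.

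Adding a bounded number of edges and bounded fields changes $\pi$ and $\mathcal E$ by bounded factors. We call this a *bounded perturbation*.

*Step 1: the phases of a block.* Let $F$ be the set of dual edges that cross edges of the block, and let $\eta\subseteq F$ consist of those separating unequal spins. Then $\eta$ ranges over the sets having even degree at every complete face. Its weight is $\omega^{|\eta|}$, where $\omega=e^{-2\beta}=\tanh\beta^*$ and $\beta^*$ is below the planar critical value. Split $\eta$ into contours by pairing north with east, and south with west, at faces of degree four.

Let $\Gamma$ be a possible piece of a contour from $a$ to $a'$ that revisits neither endpoint. It occurs exactly when $\eta\cap\bar\Gamma=\Gamma$, where $\bar\Gamma$ consists of $\Gamma$ and the edges that the pairing rule requires to be absent.

Let $Z(A)$ be the total weight of the even subsets of $A$, and let $Z'(A)$ be the same sum with parity imposed only at complete faces. These are the high-temperature expansions of the dual model with free and with plus boundary. Therefore

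$$
\mathrm{pr}(\Gamma)\leq\omega^{|\Gamma|}\frac{Z'(F\setminus\bar\Gamma)}{Z'(F)}
\leq\omega^{|\Gamma|}\frac{Z(F\setminus\bar\Gamma)}{Z(F)}.
$$

The first inequality holds because a spin correlation is at most one. For the second, adding an edge multiplies either sum by $1+\omega r$, where $r$ is the correlation of its endpoints, and $r$ is larger under the plus boundary.

The path $\Gamma$ can be recovered from its first edge and its union with an even subset of $F\setminus\bar\Gamma$. The sum of the right-hand side over $\Gamma$ is thus at most four times the free dual correlation between $a$ and $a'$. By (F1), a contour of diameter at least $r$ occurs with probability at most $CL^4e^{-cr}$.

Define clusters of equal spins by using nearest-neighbour edges together with, in each complete face, the diagonal left uncut by the pairing rule. Two clusters of opposite sign, each of diameter at least $r$, are separated by a contour of diameter at least $cr$. Hence

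$$
\mathrm{pr}(\text{both signs have a cluster of diameter at least }r)\leq CL^4e^{-cr}. \tag{A7}
$$

Take the largest square in the lower left corner of the block, and let $L'$ be its side. Define the *phase* $\chi$ to be $+1$ if this square has a plus crossing from left to right. Otherwise it has a minus crossing from top to bottom, and we put $\chi=-1$.

The function $\chi$ is increasing. By (A7), outside an event of tiny probability it is the sign of every cluster of diameter at least $L^{1/2}$. In particular, $\chi$ is odd up to a tiny error. A flip can change $\chi$ only if both signs have clusters of diameter at least $L'/3$. Thus, for large $L$,

$$
\mathcal E(\chi)\leq e^{-cL'}. \tag{A8}
$$

*Step 2: mixing within a phase.* Put $s_0=\exp(L^{2/3})$. In a block or in the joined system, let $\Omega$ be the increasing event that every minus cluster in each block has diameter less than $L^{1/2}$. Up to a tiny error, this is the event that all phases are plus. Its probability is bounded below.

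Fix $v$, and let $B$ be the part of the system within distance $3L^{1/2}$ of $v$. Reveal the spins outside $B$, and then repeatedly reveal the neighbours of revealed minus spins. On $\Omega$, the unrevealed set contains $v$ and has plus boundary. The FKG inequality gives

$$
\pi(x_v=+1\mid\Omega)\geq\pi_B^+(x_v=+1), \tag{A9}
$$

where $\pi_B^+$ is the law on $B$ with plus spins elsewhere in the system.

Let $Y$ start from $\pi(\cdot\mid\Omega)$, and let $W^v$ be the top chain with the updates outside $B$ discarded. Then $Y\leq X^+\leq W^v$. By (F4), the law of $W^v_{s_0}$ is within tiny distance of $\pi_B^+$. The law of $Y_{s_0}$ is within tiny distance of that of $Y_0$, by (A8) and the spectral inequality

$$
\|f-P_tf\|_2^2\leq t\mathcal E(f). \tag{A10}
$$

Comparing means by (A9), we find that, except with tiny probability,

$$
Y_{s_0}(v)=X^+_{s_0}(v)=W^v_{s_0}(v)\quad\text{for all }v. \tag{A11}
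$$

The same argument applies with the signs reversed.

Apply (A11) to a single block. Chains $W^v$ in disjoint boxes are independent, so $x_{o_2}$ and $x_z$ are asymptotically independent given the phase. By (F5), the means of $x_{o_1}$, $x_{o_2}$ and $x_z$ in the plus phase have limits $m_1,m_2,m_3\geq m_0$.

Summing over the connecting pixel produces a factor proportional to $1+x_{o_1}x_{o_2}\tanh^2\beta$. The two phases of the joined system therefore have the limiting law

$$
\bar\pi(\xi)=\tfrac14(1+j_1\xi_1\xi_2)(1+j_2\xi_2),\qquad
j_1=m_1m_2\tanh^2\beta,\quad j_2=m_3\tanh g. \tag{A12}
$$

Let $\bar\Pi$ denote conditional expectation given the phases, and let $|f|\leq1$. In a single block, (A11) shows that $P_{s_0}f$ is within tiny $L^2$ distance of a function of $\chi$. By (A10),

$$
\|f-\bar\Pi f\|_2\leq C\{s_0\mathcal E(f)\}^{1/2}+\text{tiny},
$$

uniformly in $f$. Applying this in each factor extends it to products of blocks and a free pixel, and it is preserved by bounded perturbations. Since $\mathcal E(P_tf)\leq1/t$, in all these systems

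$$
\|P_tf-\bar\Pi P_tf\|_2\ \text{ is tiny for }t\geq s_1:=\exp(L^{3/4}). \tag{A13}
$$

*Step 3: the slow time scale.* Let $\Lambda\geq e^{cL}$. The matrices $\bar\Pi P_{t\Lambda}\bar\Pi$, acting on functions of the phases, are equicontinuous on compact subsets of $t>0$ by the spectral theorem. Along a subsequence they converge to reversible stochastic matrices $\bar P_t$. By (A13), these form a semigroup.

To compare time scales, put

$$
\mathcal K(f,t)=\inf_{f'}\{\|f-f'\|_2^2+t\mathcal E(f')\}
=\|f\|_2^2-\int_0^\infty e^{-a}\pi(fP_{at}f)\,da.
$$

The first expression shows that a bounded perturbation changes $\mathcal K$ by a bounded factor. The second allows passage to the limit.

For a block $S$, define $\Lambda(S)$ by $\mathcal K(\chi,\Lambda(S))=\frac12$. By (A8), $\Lambda(S)\geq\frac12e^{cL'}$. On this time scale every limit satisfies $\bar P_t\chi=e^{-\kappa t}\chi$ for some $\kappa\in[0,\infty]$, and the normalisation forces $\kappa=1$. Hence

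$$
\mathcal K(\chi,t\Lambda(S))\to t/(1+t),
$$

uniformly over blocks.

Adding one pixel to a block is a bounded perturbation of adding an independent pixel, and it alters $\chi$ only with tiny probability. It therefore changes $\Lambda(S)$ by at most a constant factor.

For the full square, $\Lambda(S)\geq e^{cL}$. For the smallest block, (F4) gives $\Lambda(S)\leq CL^2e^{C\epsilon_0L}$. These constants do not depend on $\epsilon_0$, which we choose so that $C\epsilon_0<c$. Given a constant $K$, for large $L$ we can now take $S_1$ to be the full square and choose $S_2$ with

$$
K\leq\Lambda(S_1)/\Lambda(S_2)\leq CK.
$$

From now on $\Lambda=\Lambda(S_1)$. The two unjoined blocks converge to independent two-state chains, with relaxation rates $1$ and a number in $[K,CK]$. Let $\bar{\mathcal E}_0$ be their joint Dirichlet form.

Compare the limits of $\mathcal K(f,t\Lambda)$ for the joined and unjoined systems. Letting $t\downarrow0$ shows that $\bar P_t\to I$, so the joined limit is a Markov chain with finite rates. Dividing by $t$ shows that its Dirichlet form satisfies

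$$
c\bar{\mathcal E}_0\leq\bar{\mathcal E}\leq C\bar{\mathcal E}_0, \tag{A14}
$$

with constants independent of $K$. In the same way, a single block with the connecting pixel frozen has a limit with finite rates.

*Step 4: the limiting rates.* By (A13), the limiting transition probabilities apply to all starting configurations outside a set of probability $o(1)$. We call these configurations *typical*.

The evolution in $S_i$ lies between the two evolutions obtained by freezing the connecting pixel at minus and at plus. These use only the updates in $S_i$. From a typical start, either of them ends an interval of length $\delta\Lambda$ in a new phase with probability $O(\delta)+o(1)$.

The phase is increasing and the updates in the two blocks are independent. Consequently,

$$
\mathrm{pr}(\text{both blocks change phase over the interval})=O(\delta^2)+o(1). \tag{A15}
$$

This also holds for two coupled chains with typical starts, when a change in either chain is counted. The constant in (A15) may depend on $K$.

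The limiting chain thus changes one variable at a time, with rates $a_i^\pm$ as in § A.4. By the FKG inequality, typical configurations of a block in the minus and plus phases can be chosen in order. Monotonicity of the sampler then shows that $a_i^+$ is nondecreasing and $a_i^-$ is nonincreasing.

Apply (A14) to the function $\xi_1$, and then to the indicators of single states. This gives

$$
\bar{\mathcal E}(\xi_1)\geq c,\qquad \kappa_1(\pm)\leq C,\qquad \kappa_2(\pm)\geq cK-C. \tag{A16}
$$

When $g=0$, symmetry gives $a_1^+(\xi_2)=a_1^-(-\xi_2)$. With reversibility and (A16), this shows that all four rates $a_1^\pm(\pm)$ are positive.

Now raise $g$ to 1. By monotonicity in the field, $a_1^+$ cannot decrease and $a_1^-$ cannot increase. However, reversibility and (A12) give

$$
\frac{a_1^+(\xi_2)}{a_1^-(\xi_2)}=\frac{1+j_1\xi_2}{1-j_1\xi_2}
$$

for both values of $g$. The rates of the first variable are therefore unchanged. In particular, for $g=1$ we still have $a_1^+(-)=a_1^-(+)$, and $\kappa_1$ is constant.

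Equation (A6), with $\lambda=0$, becomes

$$
\frac{1+\kappa_1/\kappa_2(-)}{1+\kappa_1/\kappa_2(+)}=\frac{1+j_1j_2}{1-j_1j_2}.
$$

By (A16), the left-hand side is $1+O(1/K)$. The right-hand side exceeds one by an amount bounded below independently of $K$. Fix $K$ so large that the equation fails. By Lemma 4, the exit law $\bar\nu$ of the limiting chain, started from $(?,?)$, differs from $\bar\pi$.

*Step 5: the coupled chains.* Take $g=1$, and observe the top and bottom chains at the times $s_0+j\delta\Lambda$, for $0\leq j\leq A/\delta$. By (A11), at all these times each has law at most $C\pi$ plus a tiny error. Both are thus typical with probability $1-o(1)$, and the pair of phases starts at $(?,?)$.

Condition on the past at one of these times. The law of the next phases of each chain is given by $\bar P_\delta$, up to $o(1)$. By (A15), only one block changes phase, up to an error $O(\delta^2)+o(1)$. For that block the two phases are ordered, so their joint law is determined by their marginal laws. The observed pair of phases therefore follows the coupling of § A.4, with total error $O(A\delta)+o(1)$.

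Let $t^*$ be the first observation time at which both phases agree. Then $T>t^*-\delta\Lambda$. Apply (A13) to the total magnetisation, divided by the number of pixels. Two ordered typical configurations with the same phases then have expected Hamming distance $o(1)$ after time $s_1$. Hence, up to an event of probability $o(1)$, we have $|T-t^*|\leq\delta\Lambda$ whenever $t^*$ lies in the observed range.

The matrix $\int_0^1\bar P_r\,dr$ is invertible. We can therefore choose a function $\phi$ of the phases, with $|\phi|\leq1$, such that $\bar f=\int_0^1\bar P_r\phi\,dr$ satisfies $\bar\nu(\bar f)\neq\bar\pi(\bar f)$. Put $f=\int_0^1P_{r\Lambda}\phi\,dr$. By the strong Markov property,

$$
\nu(f)=E\Big\{\frac1\Lambda\int_T^{T+\Lambda}\phi(X_t^+)\,dt\Big\}.
$$

The same expression with $t^*$ in place of $T$ equals $E\{f(X_{t^*}^+)\}$. When $|T-t^*|\leq\delta\Lambda$, the two time averages differ by at most $2\delta$. On typical configurations, $f=\bar f+o(1)$.

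Let $L\to\infty$, then $\delta\downarrow0$, and then $A\to\infty$. We obtain

$$
\nu(f)-\pi(f)\to\bar\nu(\bar f)-\bar\pi(\bar f)\neq0.
$$

The bias of the joined system is thus bounded below.

Finally, place the joined system in the torus. Give all other pixels the field $+\infty$, and cancel their effect on their neighbours as in (F2). On the joined system, the top chain is unchanged.

Except with tiny probability, all the other pixels are updated by time $s_0$. After that time the bottom chain of the torus lies, on the joined system, between the bottom chains of that system started at times $s_0$ and $0$. By Step 2, these two ordered chains have laws within tiny distance at time $2s_0$, so they then agree except with tiny probability. Since $T>2s_0$ with probability tending to one, the embedding changes the law of the coupled state by $o(1)$. □

## References

Aizenman, M., Barsky, D.J. & Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* **47**, 343–74.

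Berger, N., Kenyon, C., Mossel, E. & Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Prob. Theory Rel. Fields* **131**, 311–40.

Collevecchio, A., Elçi, E.M., Garoni, T.M. & Weigel, M. (2018). On the coupling time of the heat-bath process for the Fortuin–Kasteleyn random-cluster model. *J. Statist. Phys.* **170**, 22–61.

Ding, J., Song, J. & Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Prob. Theory Rel. Fields* **186**, 477–92.

Fill, J.A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Prob.* **8**, 131–62.

Fill, J.A., Machida, M., Murdoch, D.J. & Rosenthal, J.S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Struct. Algor.* **17**, 290–316.

Gheissari, R. & Sinclair, A. (2023). Low-temperature Ising dynamics with random initializations. *Ann. Appl. Prob.* **33**, 3916–57.

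Gibbs, A.L. (2000). Bounding the convergence time of the Gibbs sampler in Bayesian image restoration. *Biometrika* **87**, 749–66.

Häggström, O. (2002). *Finite Markov Chains and Algorithmic Applications*. Cambridge: Cambridge University Press.

Lubetzky, E. & Sly, A. (2013). Cutoff for the Ising model on the lattice. *Invent. Math.* **191**, 719–55.

Martinelli, F. (1994). On the two-dimensional dynamical Ising model in the phase coexistence region. *J. Statist. Phys.* **76**, 1179–246.

McCoy, B.M. & Wu, T.T. (1967). Theory of Toeplitz determinants and the spin correlations of the two-dimensional Ising model. IV. *Phys. Rev.* **162**, 436–75.

Mossel, E. & Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Prob.* **41**, 294–328.

Peres, Y. & Winkler, P. (2013). Can extra updates delay mixing? *Commun. Math. Phys.* **323**, 1007–16.

Pfister, C.-E. & Velenik, Y. (1999). Interface, surface tension and reentrant pinning transition in the 2D Ising model. *Commun. Math. Phys.* **204**, 269–312.

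Pitman, J.W. (1977). Occupation measures for Markov chains. *Adv. Appl. Prob.* **9**, 69–86.

Propp, J.G. & Wilson, D.B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algor.* **9**, 223–52.

Röckner, M. & Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185**, 564–603.

Simon, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Commun. Math. Phys.* **77**, 111–26.
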